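# Sharp Assessment of Randomized Smoothing Mechanisms for Every $\ell_p$-norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a classifier by adding noise to its input. Zheng, Wang, Li and Xu assess a smoothing mechanism by the expected $\ell_\infty$-norm of the noise it needs for a Rényi-divergence certificate. For $\ell_p$ attacks in dimension $d$ with $p\ge2$, they locate the optimum within a factor $O(\sqrt{\log d})$. We determine it within a factor $1+o(1)$ for every $p\in[1,\infty]$. For radius $r$ and divergence budget $\epsilon$, in units of $r/\sqrt{2\epsilon}$, the optimum is asymptotic to $\sqrt{2\log d}$ for $p\le2$, to $c_pd^{1/2-1/p}$ for $2<p<\infty$, and to $\pi\sqrt d$ for $p=\infty$. The constant $c_p$ is the value of a variational problem over real random variables. We also find the order of the optimum uniformly in $p$ and $d$. It follows that Gaussian noise is within a constant factor of optimal exactly when $p\le 2+O(1/\log d)$. For $p>2$, the optimum is asymptotically attained by an additive mechanism that we call the envelope mechanism.

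## 1 Introduction

Neural networks can be misled by small perturbations of their inputs, which has motivated defenses with provable guarantees. Randomized smoothing [2, 3, 4] is one such defense, and it works for any base classifier. More noise yields stronger certificates but damages the input. A basic problem is therefore to find the least noise that supports a given certificate.

Zheng et al. [1] formalize this problem through $D_{MR}$ robustness. For $p\ge2$ and $\epsilon=O(1)$, their main theorem states that certifying an $\ell_p$ ball of radius $r$ requires
$$\mathbb E\|z\|_\infty=\Omega\big(rd^{1/2-1/p}/\sqrt\epsilon\big).$$
Gaussian noise exceeds this bound by a factor of order $\sqrt{\log d}$. For which $p$ is that factor necessary? When it is not, what is the true optimum, and which mechanism attains it?

We answer these questions, including the leading constants. Our contributions are as follows.

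- We develop two general tools. One reduces lower bounds to an information inequality for a single coordinate. The other turns a log-concave density on a cube into a robust mechanism.
- For $p\le2$, we show that the Gaussian mechanism is optimal up to an additive term independent of $d$.
- For $p=\infty$, we show that the optimum is $(\pi\sqrt d+O(d^{1/4}))\,r/\sqrt{2\epsilon}$.
- For $2<p<\infty$, we identify the leading constant $c_p$. We also give an explicit formula for the transition near $p=2$.

The lower bounds hold even when the noise depends on the input. All proofs are in the Appendix.

## 2 Related Work

Three lines of work are relevant. The first concerns the limits of randomized smoothing. Blum et al. [5], Kumar et al. [6] and Yang et al. [7] establish the $d^{1/2-1/p}$ barrier under other notions of certification. Their bounds measure the noise mainly by second moments and do not decide the logarithmic factor in [1]. In differential privacy (DP), Wei et al. [8] recently proved that Gaussian noise is asymptotically optimal for $\ell_2$ sensitivity and mean squared error.

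The second line, which is the closest to ours, studies the maximum error of $d$ private queries. This corresponds to $p=\infty$. Under approximate DP, Steinke and Ullman [9] reduced the Gaussian factor $\sqrt{\log d}$ to $\sqrt{\log\log d}$, and Ganesh and Zhao [10] reduced it to $\sqrt{\log\log\log d}$. Dagan and Kur [11] and Ghazi et al. [12] removed it, without determining the optimal constant.

$D_{MR}$ robustness is the analogue of zero-concentrated DP [13], which excludes the bounded noise of [11]. However, the iterative algorithm of [12] composes pure DP steps, so we regard the *order* $\sqrt d$ at $p=\infty$ as essentially known. Similarly, the *order* $\sqrt{\log d}$ for $p\le2$ follows from the packing method of Bun and Steinke [13]. To our knowledge, the sharp constants and the results for $2<p<\infty$ are new.

The third line supplies ingredients for our proofs. The squared cosine is the classical minimizer of Fisher information on an interval [14]. It has been proposed as privacy noise [15], and the underlying Dirichlet eigenfunction is used in isoperimetric problems on the cube [16, 17]. Our mechanism generalizes the mixture representation of the $K$-norm mechanism of Hardt and Talwar [18]. Reductions to input-independent noise appear in [19], and Rényi bounds for translates are related to sub-Gaussian scores in [20].

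## 3 Preliminaries

A mechanism $\mathcal M$ is a Markov kernel from $\mathbb R^d$ to $\mathbb R^d$. Logarithms are natural, $H$ denotes entropy, and $I$ denotes mutual information. We write $P_v$ for the translate of a law $P$ by $v$. A law or function is *symmetric* if it is invariant under signed permutations of the coordinates. For $\alpha>1$, the Rényi divergence is
$$D_\alpha(P\|Q)=\tfrac1{\alpha-1}\log\mathbb E_P(dP/dQ)^{\alpha-1}.$$

**Definition 1 ($D_{MR}$ Robustness [1]).** A mechanism $\mathcal M$ is $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robust if $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\alpha\epsilon$ for all $\alpha>1$ whenever $\|x-x'\|_p\le r$.

This property survives composition with any base classifier and yields the certificate of Li et al. [3].

We use the following standard facts.

- A common upper bound on $D_\alpha(P^w\|Q^w)$ passes to mixtures over $w$. Also, $D_\alpha$ is jointly lower semicontinuous under weak convergence on $\mathbb R^d$ [21].
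- The entropy inequality states that $\mathbb E_Q\ell\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\ell$. For bounded $\ell$, equality holds when $dQ\propto e^\ell dP$.
- If $U$ takes finitely many values and $(K_u(y))_u$ is a probability vector for each $y$, then
$$I(U;Y)\ge H(U)+\mathbb E\log K_U(Y).\tag{1}$$
Equality holds when $K$ is the conditional law of $U$ given $Y$.
- Marginals of log-concave functions are log-concave (Prékopa's theorem [22]).

## 4 Framework Overview

### 4.1 Main Definitions and Result

Put
$$\sigma=\frac r{\sqrt{2\epsilon}},\qquad \frac1q=\max\Big\{0,\frac12-\frac1p\Big\}.$$

**Definition 2 (Optimal Magnitude).** Let
$$A=A_{p,d}(\epsilon)=\frac1\sigma\,\inf_{\mathcal M}\,\sup_x\,\mathbb E\|\mathcal M(x)-x\|_\infty,$$
where $\mathcal M$ ranges over all $(r,D_{MR},\|\cdot\|_p,\epsilon)$-robust mechanisms.

By scaling, $A$ does not depend on $r$. **From now on we take $\sigma=1$, so that $r=\sqrt{2\epsilon}$.** In these units, [1] gives $\Omega(d^{1/q})\le A\le O(d^{1/q}\sqrt{\log d})$ for $p\ge2$.

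**Theorem 1 (Sharp Criteria for Assessment).** Fix $p$ and $\epsilon>0$. As $d\to\infty$,
$$A\sim\begin{cases}\sqrt{2\log d},&1\le p\le2,\\ c_p\,d^{1/2-1/p},&2<p<\infty,\\ \pi\sqrt d,&p=\infty,\end{cases}$$
where $c_p$ is defined in (7). Moreover, for all $d\ge1$, $p\in[1,\infty]$ and $\epsilon\le\epsilon_0$,
$$A=\Theta\Big(d^{1/q}\sqrt{\min\{q,\log 2d\}}\Big),$$
with constants depending only on $\epsilon_0$.

Theorem 1 combines Theorems 3–6 below.

### 4.2 Tools for the Lower Bounds

Call a law $P$ *admissible* if it is symmetric and $D_\alpha(P_v\|P)\le\alpha\epsilon$ for all $\alpha>1$ and $\|v\|_p\le r$.

**Lemma 1 (Reduction to Additive Noise).** $A$ is the infimum of $\mathbb E_P\|z\|_\infty$ over admissible laws $P$.

For an admissible $P$, define
$$\kappa(Q)=\sqrt{2\,\mathrm{KL}(Q\|P)},\qquad k(a)=\sqrt{2\log\frac1{P([-a,a]^d)}}.$$
The next lemma is a form of group privacy [13].

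**Lemma 2 (Translation).** For every law $Q$ and every $v\in\mathbb R^d$, we have $\kappa(Q_v)\le\kappa(Q)+\|v\|_p+r$. In particular, for every event $E$,
$$\sqrt{2\log\tfrac1{P(E+v)}}\le\sqrt{2\log\tfrac1{P(E)}}+\|v\|_p+r.\tag{2}$$

Packing arguments use a shift that is independent of the noise. We allow the shift to be correlated with the noise, and we use this freedom to obtain the sharp constants for $2<p<\infty$.

**Lemma 3 (One-Coordinate Inequality).** Let $p\ge2$ and $k(a)<\infty$. Let $X$ be the first coordinate of $z\sim P$ conditioned on $\|z\|_\infty\le a$. Then every finite-valued real random variable $U$, jointly distributed with $X$, satisfies
$$\sqrt{2I(U;X+U)}\le\sqrt{2I(U;X)}+d^{-1/q}\|U\|_{L^p}+\frac{r+k(a)}{\sqrt d}.\tag{3}$$

### 4.3 The Envelope Mechanism

Let $p\ge2$, and let $G$ be a uniformly random signed permutation. For $g\in\mathbb R^d$, let $N(g)$ be the least $c\ge0$ such that
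$$\mathbb E\,e^{\langle v,Gg\rangle}\le e^{c^2\|v\|_p^2/2}\quad\text{for all }v\in\mathbb R^d.$$
Averaging over the signs, and then using $\cosh y\le e^{y^2/2}$ and Hölder's inequality, gives
$$N(g)\le\|g\|_q.\tag{4}$$
The function $N$ is a symmetric norm, with the triangle inequality following from Hölder's inequality for the expectation. Let
$$B=\{w:\langle w,g\rangle\le N(g)\text{ for all }g\}$$
be its dual unit ball. By (4), $B\subseteq[-1,1]^d$.

**Definition 3 (Envelope Mechanism).** Let $F$ be a symmetric, log-concave, $C^1$ probability density on $\mathbb R^d$ supported in $[-a,a]^d$. Put
$$h=\int N(\nabla F),\qquad\lambda=h+\sqrt{h/a},\qquad F_t(y)=\max_{w\in tB}F(y+w).$$
Draw $(T,Y)\in[0,\infty)\times\mathbb R^d$ with density proportional to $e^{-\lambda t}F_t(y)$, and output $\mathcal M(x)=x+\lambda Y$.

**Theorem 2 (Guarantee of the Envelope Mechanism).** The envelope mechanism is well defined. For all $x,x'$ and all $\alpha>1$, it satisfies
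$$D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\frac\alpha2\|x-x'\|_p^2,\qquad \mathbb E\|\mathcal M(x)-x\|_\infty\le\big(1+\sqrt{ah}\big)^2.$$

Like the Gaussian mechanism, it therefore gives a divergence bound at all radii simultaneously.

## 5 Assessing Mechanisms for $\ell_2$-norm Robustness

For the $\ell_2$-norm, and for every smaller $p$, the logarithmic factor is necessary.

**Theorem 3 ($\ell_2$-norm Criterion).** For $1\le p\le2$ and all $d,\epsilon$,
$$\sqrt{2\log2d}-\sqrt{2\epsilon}-2\le A\le\sqrt{2\log2d}.$$
The Gaussian mechanism satisfies the upper bound.

## 6 Assessing Mechanisms for $\ell_\infty$-norm Robustness

For the $\ell_\infty$-norm, we apply Definition 3 to the density
$$F(y)=\prod_{i=1}^d\cos^2(\pi y_i/2),\qquad y\in[-1,1]^d.\tag{5}$$

**Theorem 4 ($\ell_\infty$-norm Criterion).** For $p=\infty$ and all $d,\epsilon$,
$$\pi\sqrt d-9\big((1+\epsilon)d\big)^{1/4}\le A\le\pi\sqrt d+2\sqrt\pi\,d^{1/4}+1.$$
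The envelope mechanism of (5) satisfies the upper bound.

Thus $\pi$ is the sharp constant whenever $\epsilon=o(d)$. In the language of DP, any $d$ queries of sensitivity one can be answered under $\rho$-zero-concentrated DP with expected maximum error at most $(\pi+o(1))\sqrt{d/(2\rho)}$.

**Remark 1.** The upper bound is below $3.64\sqrt d$ in the CIFAR-10 dimension $d=3072$, and below $3.33\sqrt d$ in the ImageNet dimension $d=150528$. The corresponding Gaussian magnitudes are approximately $3.7\sqrt d$ and $4.6\sqrt d$.

## 7 Assessing Mechanisms for $\ell_p$-norm Robustness

We first give a criterion that is uniform in $p$ and $d$. Let
$$\psi=\int_0^{\sqrt{2\log2d}}e^{-s^2/(2q)}\,ds,\qquad m=\min\{q,\log2d\}.$$
Then $\sqrt{2m}/e\le\psi\le\sqrt{2m}$.

**Theorem 5 (Uniform $\ell_p$-norm Criterion).** The following hold uniformly over $\epsilon\le\epsilon_0$.

1. For all $p$ and $d$, we have $c\,d^{1/q}\psi\le A\le C\,d^{1/q}\psi$. Here $c>0$ depends only on $\epsilon_0$, and $C$ is absolute.
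2. $A/(d^{1/q}\psi)\to1$ as $m\to\infty$.

Isotropic Gaussian noise needs standard deviation $d^{1/q}$, so its magnitude is asymptotic to $d^{1/q}\sqrt{2\log 2d}$. Since
$$\frac{\psi}{\sqrt{2\log2d}}=\int_0^1e^{-w^2\log(2d)/q}\,dw,$$
Theorem 5 has the following consequence.

**Corollary 1 (Assessment of the Gaussian Mechanism).** Fix $\epsilon$, let $d\to\infty$, and allow $p$ to depend on $d$. The Gaussian mechanism is optimal within a factor $1+o(1)$ if and only if $p\le2+o(1/\log d)$. It is optimal within a constant factor if and only if $p\le2+O(1/\log d)$.

It remains to find the constant for fixed $p\in(2,\infty)$. Let $S\in L^q$ be a symmetric real random variable that is not almost surely zero. It plays the role of the score $-f'/f$ of a one-dimensional density $f$. Let $S^\downarrow$ be its nonincreasing quantile function on $(0,1)$, and put
$$J_S(u)=\int_0^uS^\downarrow,\qquad L(S)=\int_0^{1/2}\frac{du}{J_S(u)}.$$
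Let $\nu_p(S)\in(0,\infty]$ be the least $\nu$ such that
$$\mathbb E[US]\le\nu\,\|U\|_{L^p}\sqrt{2I(U;S)}\tag{6}$$
for every finite-valued $U$ jointly distributed with $S$. Define
$$c_p=\inf_S\ \nu_p(S)\,L(S).\tag{7}$$

**Theorem 6 (Sharp $\ell_p$-norm Criterion).** For fixed $p\in(2,\infty)$ and $\epsilon>0$,
$$\lim_{d\to\infty}\frac{A}{d^{1/q}}=c_p\in[\pi,\infty).$$
Moreover, $c_p\to\pi$ as $p\to\infty$, and $c_p\sim\sqrt{2\pi/(p-2)}$ as $p\downarrow2$.

## 8 Conclusion

We determined the least noise magnitude needed for $D_{MR}$ robustness, with its leading constant, for every $\ell_p$-norm. Gaussian noise is asymptotically optimal for $p\le2$. For each fixed $p>2$ it loses a factor of order $\sqrt{\log d}$, and envelope mechanisms are asymptotically optimal.

We do not have a closed form for $c_p$ when $2<p<\infty$. Our results concern the certificate and the metric of [1]. Whether envelope noise improves the certified accuracy of trained networks is an empirical question that we have not tested.

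## Appendix A. Omitted Proofs in Section 4

**Proof of Lemma 1.** Every admissible law defines a robust additive mechanism. Conversely, let $\mathcal M$ be robust with $\sup_x\mathbb E\|\mathcal M(x)-x\|_\infty=\mu<\infty$. Let $W$ be uniform on $[-R,R]^d$, and let $P^{R,v}$ be the law of $\mathcal M(W+v)-W$. The mixture property gives $D_\alpha(P^{R,v}\|P^{R,0})\le\alpha\epsilon$ for $\|v\|_p\le r$.

The laws $P^{R,0}$ are tight. Along a sequence $R\to\infty$, they converge weakly to some $P$ with $\mathbb E_P\|z\|_\infty\le\mu$. The total variation distance between $P^{R,v}$ and $(P^{R,0})_v$ is at most that between the laws of $W+v$ and $W$, which tends to zero. Hence $P^{R,v}\to P_v$ weakly, and lower semicontinuity gives $D_\alpha(P_v\|P)\le\alpha\epsilon$. Averaging $P$ over signed permutations preserves this bound and the magnitude. ∎

**Proof of Lemma 2.** Assume $\kappa(Q)<\infty$, and first let $\|v\|_p\le r$. Apply the entropy inequality to $Q_v$ and $P_v$ with $\ell=(\alpha-1)\log(dP_v/dP)$. This gives
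$$\mathrm{KL}(Q_v\|P)=\mathrm{KL}(Q\|P)+\mathbb E_{Q_v}\log\frac{dP_v}{dP}\le\frac{\alpha}{\alpha-1}\cdot\frac{\kappa(Q)^2}2+\frac{\alpha r^2}2.$$
The infimum of the right side over $\alpha>1$ is $(\kappa(Q)+r)^2/2$. For general $v$, use $\lceil\|v\|_p/r\rceil$ equal steps.

For (2), take $Q=P(\cdot\mid E)$. Since $Q_v$ is carried by $E+v$, we have $\mathrm{KL}(Q_v\|P)\ge\log(1/P(E+v))$. ∎

**Proof of Lemma 3.** Let $\mathbf X\sim Q=P(\cdot\mid[-a,a]^d)$, so that $\kappa(Q)=k(a)$. Given $\mathbf X$, draw the coordinates $U_i$ of $\mathbf U$ independently from the conditional law of $U$ given $X=X_i$. Put $\mathbf Y=\mathbf X+\mathbf U$. By symmetry, each pair $(X_i,U_i)$ has the law of $(X,U)$.

Let $Q^{\mathbf u}$ be the law of $\mathbf X$ given $\mathbf U=\mathbf u$. The chain rule gives
$$\mathbb E\,\kappa(Q^{\mathbf U})^2=2I(\mathbf U;\mathbf X)+k(a)^2,\qquad \mathbb E\,\kappa\big((Q^{\mathbf U})_{\mathbf U}\big)^2\ge2I(\mathbf U;\mathbf Y).$$
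Apply Lemma 2 to each $Q^{\mathbf u}$ with shift $\mathbf u$, and take $L^2$ norms over $\mathbf U$. Since $p\ge2$, we have $(\mathbb E\|\mathbf U\|_p^2)^{1/2}\le d^{1/p}\|U\|_{L^p}$. Therefore
$$\sqrt{2I(\mathbf U;\mathbf Y)}\le\sqrt{2I(\mathbf U;\mathbf X)}+w,\qquad w=d^{1/p}\|U\|_{L^p}+r+k(a).$$

Let $\Delta=dH(U)-H(\mathbf U)\ge0$. Conditional independence and subadditivity of entropy give, respectively,
$$I(\mathbf U;\mathbf X)+\Delta=d\,I(U;X),\qquad I(\mathbf U;\mathbf Y)+\Delta\ge d\,I(U;X+U).$$
The map $s\mapsto\sqrt{s^2+2\Delta}$ is increasing and 1-Lipschitz on $[0,\infty)$. Thus $\sqrt{2d\,I(U;X+U)}\le\sqrt{2d\,I(U;X)}+w$. Dividing by $\sqrt d$ proves (3). ∎

**Proof of Theorem 2.** *Magnitude.* Since $F$ is log-concave and $B$ is convex, the function $(t,y)\mapsto F_t(y)$ is log-concave. By Prékopa's theorem, so is $Z(t)=\int F_t$, and $Z(0)=1$.

As $t\downarrow0$, the quotients $(F_t-F)/t$ converge pointwise to $N(\nabla F)$. They are uniformly bounded and supported in a common compact set, so $Z'(0+)=h$. By log-concavity, $Z(t)e^{-ht}$ is nonincreasing.

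It follows that the density in Definition 3 is integrable. The density of $T$ is $e^{-(\lambda-h)t}$ times a nonincreasing function, so $\mathbb ET\le1/(\lambda-h)$. Since $B\subseteq[-1,1]^d$, we have $\|Y\|_\infty\le a+T$. Hence
$$\mathbb E\|\lambda Y\|_\infty\le\big(h+\sqrt{h/a}\big)\big(a+\sqrt{a/h}\big)=\big(1+\sqrt{ah}\big)^2.$$

*The score is sub-Gaussian.* The density of $Y$ is proportional to the positive, finite function $\Phi(y)=\int_0^\infty e^{-\lambda t}F_t(y)\,dt$. For $w\in sB$, we have $F_{t+s}(y+w)\ge F_t(y)$, and therefore $\Phi(y+w)\ge e^{-\lambda s}\Phi(y)$.

So the law $P$ of $\lambda Y$ has a density $e^{-V}$, where $V$ is symmetric and Lipschitz and $N(\nabla V)\le1$ almost everywhere. Under $P$, the vector $\nabla V$ has the same law as $G\nabla V$, with $G$ independent. The definition of $N$ now gives
$$\mathbb E_P\,e^{\langle v,\nabla V\rangle}\le e^{\|v\|_p^2/2}\quad\text{for all }v.\tag{8}$$

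*Robustness.* Fix $v$ and $\alpha>1$. The function $\ell(z)=(\alpha-1)(V(z+v)-V(z))$ is bounded. Let $dQ\propto e^\ell dP$, and put
$$\varphi(t)=\mathrm{KL}(Q_{tv}\|P)=\mathrm{KL}(Q\|P)+\mathbb E_Q[V(z+tv)-V(z)].$$
By dominated convergence, $\varphi'(t)=\mathbb E_{Q_{tv}}\langle v,\nabla V\rangle$. The entropy inequality and (8) give $\theta\varphi'\le\varphi+\theta^2\|v\|_p^2/2$ for all $\theta>0$. Thus $\varphi'\le\|v\|_p\sqrt{2\varphi}$, and so $\sqrt{2\varphi(1)}\le b+\|v\|_p$ with $b=\sqrt{2\varphi(0)}$.

The equality case of the entropy inequality now yields
$$\begin{aligned}(\alpha-1)D_\alpha(P_v\|P)&=\log\mathbb E_Pe^\ell=(\alpha-1)(\varphi(1)-\varphi(0))-\varphi(0)\\&\le(\alpha-1)\Big(b\|v\|_p+\frac{\|v\|_p^2}2\Big)-\frac{b^2}2\le\frac{\alpha(\alpha-1)}2\|v\|_p^2,\end{aligned}$$
where the last step maximizes over $b$. ∎

## Appendix B. Omitted Proofs in Section 5

In all lower bounds we work with an admissible law $P$, as Lemma 1 permits. A random variable evaluated under its own distribution function stochastically dominates the uniform law on $(0,1)$. Applied to $\|z\|_\infty$, this gives
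$$\mathbb E_P\,k(\|z\|_\infty)^2\le2.\tag{9}$$
We will prove inequalities for every $a$ with $k(a)<\infty$, substitute $a=\|z\|_\infty$, and average using (9).

**Proof of Theorem 3.** For standard Gaussian noise and $p\le2$, we have $D_\alpha(P_v\|P)=\alpha\|v\|_2^2/2\le\alpha\|v\|_p^2/2$. The usual bound $\mathbb E\|z\|_\infty\le\sqrt{2\log2d}$ gives the upper bound.

For the lower bound, let $E_{i,\pm}=\{z\in[-a,a]^d:\pm z_i\ge0\}$. Each of these $2d$ sets has probability at least $P([-a,a]^d)/2$. For $a'>a$, the translates $E_{i,\pm}\pm a'e_i$ are pairwise disjoint. Indeed, on such a translate, coordinate $i$ is the only coordinate outside $[-a,a]$, and it has the indicated sign.

One of the translates therefore has probability at most $1/(2d)$. Applying (2) and letting $a'\downarrow a$ gives
$$\sqrt{2\log2d}\le\sqrt{k(a)^2+2\log2}+a+r.$$
Now average, using (9) and $\sqrt{2+2\log2}<2$. ∎

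## Appendix C. Omitted Proofs in Section 6

**Proof of Theorem 4.** We prove both bounds in a form valid for all $p\ge2$.

*Upper bound.* Let $X_0$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, and put $S_0=\pi\tan(\pi X_0/2)$. The density (5), extended by zero, is symmetric, log-concave and $C^1$. Under it, the coordinates of $-\nabla F/F$ are independent copies of $S_0$. By (4) and Jensen's inequality, $h\le d^{1/q}\|S_0\|_{L^q}$. Theorem 2 gives
$$A\le\Big(1+\sqrt{d^{1/q}\|S_0\|_{L^q}}\Big)^2.\tag{10}$$
For $p=\infty$ we have $q=2$, and $\mathbb ES_0^2=\pi^2\int_{-1}^1\sin^2(\pi x/2)\,dx=\pi^2$.

*Lower bound.* In Lemma 3, take $U=u\xi$, where $u>0$ and $\xi$ is a uniform sign independent of $X$. Put
$$\omega=\frac\pi{2(a+3u)},\qquad \phi(y)=\tan(2\omega u)\tan(\omega y).$$
Since $\omega(a+u)=\pi/2-2\omega u$, we have $|\phi(y)|\le1$ for $|y|\le a+u$. For $|x|\le a$, the addition formula for the cosine gives
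$$1\pm\phi(x\pm u)=\frac{\cos(\omega(x\mp u))}{\cos(2\omega u)\cos(\omega(x\pm u))}.$$
The product of these two expressions is $\cos^{-2}(2\omega u)$, independently of $x$. Applying (1) with $K_{\pm u}=(1\pm\phi)/2$ yields
$$I(U;X+U)\ge-\log\cos(2\omega u)\ge2\omega^2u^2.$$
Since $I(U;X)=0$, inequality (3) becomes
$$\frac{\pi u}{a+3u}\le d^{-1/q}u+\frac{r+k(a)}{\sqrt d}.$$
Write $u=d^{1/q}y$ and use $1/(1+s)\ge1-s$ to obtain
$$a\ge d^{1/q}\Big(\pi-\frac{\pi(r+k(a))}{y\sqrt d}-3y\Big).$$
Average using (9), and then optimize over $y>0$. Since $r+\sqrt2\le2\sqrt{1+\epsilon}$ and $2\sqrt{6\pi}<9$, we conclude that
$$A\ge d^{1/q}\Big(\pi-9\Big(\frac{1+\epsilon}d\Big)^{1/4}\Big).\tag{11}$$
Taking $q=2$ completes the proof. ∎

## Appendix D. Omitted Proofs in Section 7

We begin with two lemmas for $2<p<\infty$. Throughout, $\mathbf S$ denotes a vector of $d$ independent copies of $S$.

**Lemma 4 (Mechanisms from Scores).** Let $S\in L^q$ be symmetric, let $\eta>0$, and put $L_\eta=\int_0^{1/2}du/(J_S(u)+\eta)$. Then
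$$A\le\Big(1+\sqrt{L_\eta\,\big(\mathbb EN(\mathbf S)+2d\eta\big)}\Big)^2.$$

*Proof.* The function $J_S$ is nonnegative and concave, vanishes at $0$ and $1$, and satisfies $J_S(1-u)=J_S(u)$. Put $x(u)=\int_{1/2}^udw/(J_S(w)+\eta)$, and let $\Theta$ be uniform on $(0,1)$. Then $x(\Theta)$ has an even density $f$ on $[-L_\eta,L_\eta]$, with
$$f(x(u))=J_S(u)+\eta,\qquad (f'/f)(x(u))=S^\downarrow(u)\quad\text{a.e.}$$
In particular, $f$ is log-concave and $f(\pm L_\eta)=\eta$.

The distributional gradient of $f^{\otimes d}$ has two parts. Its absolutely continuous part has $N$-integral $\mathbb EN(\mathbf S)$. Its singular part has mass $\eta$ on each of the $2d$ facets of the cube, in a direction $\pm e_i$, and $N(e_i)\le1$.

Convolve $f^{\otimes d}$ with a smooth, radial, log-concave density supported in a ball of radius $\delta$. The result satisfies Definition 3 with $a=L_\eta+\delta$. By Jensen's inequality, it has $h\le\mathbb EN(\mathbf S)+2d\eta$. Apply Theorem 2 and let $\delta\downarrow0$. ∎

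Let $j(\cdot)$ be a uniformly random permutation of $\{1,\dots,d\}$, so that $\mathbb Ee^{\langle v,Gg\rangle}=\mathbb E\prod_i\cosh(v_ig_{j(i)})$. For nonnegative vectors $x,y$, with $\bar y$ the mean of the entries of $y$, we have
$$\mathbb E\prod_i(1+x_iy_{j(i)})=\sum_{n=0}^d\frac{\mathsf e_n(x)\,\mathsf e_n(y)}{\binom dn}\le\prod_i(1+x_i\bar y)\le e^{\bar y\sum_ix_i}.\tag{12}$$
Here $\mathsf e_n$ is the elementary symmetric polynomial, and we used Maclaurin's inequality $\mathsf e_n(y)\le\binom dn\bar y^n$.

**Lemma 5 (A Bound on $N$).** For any $b_1,\dots,b_d>0$,
$$N(g)^2\le\Big\|\Big(\frac{g_j}{\sqrt{2b_j}}\Big)_j\Big\|_q^2+d^{2/q-1}\sum_jg_j^2e^{b_j}.$$

*Proof.* Since $|y|\le b+y^2/(4b)$, we have
$$\cosh y\le1+\tfrac12y^2e^{|y|}\le e^{y^2/(4b)}\big(1+\tfrac12y^2e^b\big).$$
Apply this with $y=v_ig_{j(i)}$ and $b=b_{j(i)}$. Bound the product of the exponential factors by Hölder's inequality, uniformly over permutations. Bound the expectation of the remaining product by (12), and use $\|v\|_2^2\le d^{2/q}\|v\|_p^2$. ∎

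### D.1 Proof of Theorem 5

For $p\le2$, Theorem 3 gives part 2 and the upper bound in part 1. For $p=\infty$ we have $m\le2$, and Theorem 4 gives the upper bound. We may therefore assume $2<p<\infty$ in the first two steps.

*Step 1: upper bounds.* Fix $\delta\in(0,1)$, put $\beta=1-\delta$, and suppose that $q\ge4\beta/\delta$. Choose $t_0=t_0(\delta)\ge1$ with $\int_{t_0}^\infty2te^{-\delta t/2}dt\le\delta$. Let $T$ be a standard exponential variable and $\xi$ an independent uniform sign. Set
$$S=\xi\,s(T),\qquad s(t)=\sqrt{2t}\,e^{\beta t/q}\,\mathbf 1_{t\ge t_0}.$$
Then $S\in L^q$, $\mathbb Ee^{\beta T}=1/\delta$, and $\mathbb E[S^2e^{\beta T}]\le\delta$. Lemma 5 with $b_j=\beta T_j$, together with Jensen's inequality, gives
$$\mathbb EN(\mathbf S)\le d^{1/q}\sqrt{\beta^{-1}\delta^{-2/q}+\delta}.$$

Take $\eta=\delta/(2d)$. At $u=e^{-t}/2$ we have $J_S(u)\ge u\,s(t)$. We bound $L_\eta$ on three ranges.

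- On $t\le t_0$, we have $J_S(u)\ge e^{-t_0}/2$. This range contributes at most $e^{t_0}$.
- On $t\ge\log2d$, we have $u\le1/(4d)$. This range contributes at most $1/(4d\eta)=1/(2\delta)$.
- The remaining range contributes at most $\int_0^{\log2d}(2t)^{-1/2}e^{-\beta t/q}\,dt\le\beta^{-1/2}\psi$.

Put $C_\delta=e^{t_0}+1/(2\delta)$. Lemma 4 now yields
$$\sqrt A\le1+\Big[d^{1/q}\big(\beta^{-1/2}\psi+C_\delta\big)\Big(\sqrt{\beta^{-1}\delta^{-2/q}+\delta}+\delta\Big)\Big]^{1/2}.$$
The choice $\delta=3/4$ is allowed for every $q\ge2$. It proves the upper bound in part 1, since $\psi$ is bounded away from zero. Letting first $m\to\infty$ and then $\delta\downarrow0$ proves the upper bound in part 2.

*Step 2: the lower bound in part 2.* Write the variable of Lemma 3 as $X=x(\Theta)$, where $\Theta$ is uniform on $(0,1)$ and $x$ is nonincreasing. By symmetry, we may take $x(1/2)=0$.

Let $0<\theta'<\theta\le1/2$ and $u>x(\theta')-x(\theta)$. When $\Theta\le\theta$, set $U=u$ with conditional probability $\theta'/\theta$. In all other cases set $U=0$. With $H_2$ the binary entropy,
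$$I(U;X)\le I(U;\Theta)=H_2(\theta')-\theta H_2(\theta'/\theta)\le\theta'\log(e/\theta).$$
The event $\{X+U>x(\theta')\}$ contains $\{U=u\}$ and has probability at most $2\theta'$. Hence
$$I(U;X+U)\ge\theta'\log\frac1{2\theta'}.$$

Fix $b>0$ and let $n=\lfloor\sqrt{2\log2d}/b\rfloor$. For $0\le j\le n$, put $\theta_j=\frac12e^{-(jb)^2/2}$. Then $d\theta_j\ge1/4$ and $\sqrt{2\log(e/\theta_j)}\le jb+2$. Apply (3) with $(\theta,\theta')=(\theta_{j-1},\theta_j)$ and divide by $\sqrt{\theta_j}$. This gives
$$b\le2+u\,(d\theta_j)^{-1/q}+2(r+k(a)).$$
Let $u$ decrease to $x(\theta_j)-x(\theta_{j-1})$, and sum the resulting bounds on these increments:
$$a\ge x(\theta_n)\ge\big(b-2-2r-2k(a)\big)\,(d/2)^{1/q}\sum_{j=1}^ne^{-(jb)^2/(2q)}.$$
The sum is at least $(\psi-b)/b$. Average using (9), and take $b=\sqrt\psi$. Whenever $\sqrt\psi\ge5+2r$, we obtain
$$A\ge2^{-1/q}\Big(1-\frac{5+2r}{\sqrt\psi}\Big)\Big(1-\frac1{\sqrt\psi}\Big)d^{1/q}\psi.$$
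This proves part 2.

*Step 3: the lower bound in part 1.* By part 2, we may assume that $m$, and hence $\psi$, is bounded in terms of $\epsilon_0$. It then suffices to show $A\ge c\,d^{1/q}$. For $p\ge2$ and $d$ large in terms of $\epsilon_0$, this follows from (11).

In the remaining cases $d^{1/q}$ is bounded, so it suffices to show $A\ge c$. Suppose $\mu=\mathbb E_P\|z\|_\infty\le1/4$, and let $E=\{\|z\|_\infty<1/2\}$. Markov's inequality gives $P(E)\ge1/2$ and $P(E+e_1)\le2\mu$. By (2),
$$\sqrt{2\log\tfrac1{2\mu}}\le\sqrt{2\log2}+1+\sqrt{2\epsilon_0},$$
which bounds $\mu$ away from zero. ∎

### D.2 Proof of Theorem 6

The upper bound rests on the following lemma.

**Lemma 6 (Asymptotics of $N$).** For every nonzero symmetric $S\in L^q$,
$$\limsup_{d\to\infty}d^{-1/q}\,\mathbb EN(\mathbf S)\le\nu_p(S).$$

*Proof.* We may assume $\nu_p(S)<\infty$. Let $S'$ be the conditional expectation of $S$ given the cell containing it in a finite, reflection-invariant partition of $\mathbb R$. Any joint law of $(U,S')$ extends to a Markov chain $S\to S'\to U$. For this chain, $\mathbb E[US]=\mathbb E[US']$ and $I(U;S)=I(U;S')$. Thus $\nu_p(S')\le\nu_p(S)$.

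By (4), $\mathbb EN(\mathbf S-\mathbf S')\le d^{1/q}\|S-S'\|_{L^q}$, and the last norm can be made arbitrarily small. We may therefore assume that $S$ takes values in a finite symmetric set $\Sigma\subset[-M,M]$.

Write $\nu=\nu_p(S)$. Take $U\in\{-1,1\}$ with $\mathbb E[U\mid S]=tS$. Then $\mathbb E[US]=t\,\mathbb ES^2$ and $2I(U;S)=t^2\mathbb ES^2+O(t^4)$. Letting $t\downarrow0$ in (6) shows that $\|S\|_{L^2}\le\nu$.

Let $g=g^{(d)}\in\Sigma^d$ be any sequence whose empirical laws converge to the law of $S$. Put
$$\Lambda(v)=\tfrac1d\log\mathbb Ee^{\langle v,Gg\rangle},\qquad\tau=d^{-1/p}\|v\|_p.$$
We claim that for each $\delta>0$ and all large $d$,
$$\Lambda(v)\le(\nu^2+\delta)\,\tau^2/2\quad\text{for all }v.\tag{13}$$
The claim says that $N(g)\le d^{1/q}\sqrt{\nu^2+\delta}$. It implies the lemma by the law of large numbers and the reverse Fatou lemma, since $d^{-1/q}N(\mathbf S)\le M$. We prove (13) on three ranges of $\tau$.

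*Large $\tau$.* We always have $\Lambda(v)\le M\tau$. This suffices for $\tau\ge\tau_1=2M/\delta$.

*Small $\tau$.* The coordinates with $|v_i|>\sqrt\tau$ satisfy $\sum v_i^2\le d\tau^2\,\tau^{(p-2)/2}$. For these coordinates, use $\cosh y\le e^{y^2/2}$. For the others, use $\cosh y\le1+\frac12y^2e^{M\sqrt\tau}$ and (12). This gives
$$\Lambda(v)\le\frac{\tau^2}2\Big(M^2\tau^{(p-2)/2}+e^{M\sqrt\tau}\,\frac{\|g\|_2^2}d\Big).$$
Since $p>2$ and $\|g\|_2^2/d\to\mathbb ES^2\le\nu^2$, there is a $\tau_0>0$ such that (13) holds for $\tau\le\tau_0$ and all large $d$.

*Intermediate $\tau\in[\tau_0,\tau_1]$.* Fix $\eta>0$. Obtain $\bar v$ from $v$ by replacing entries of modulus greater than $1/\eta$ with zero, and rounding the other entries toward zero to $\eta\mathbb Z$. The entries of $\bar v$ lie in a fixed finite symmetric set $\Gamma$. Moreover, $\|\bar v\|_p\le\|v\|_p$ and $\|v-\bar v\|_1\le d\eta(1+\tau_1^2)$. Hence
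$$\Lambda(v)\le\Lambda(\bar v)+M\eta(1+\tau_1^2).$$

We bound $\Lambda(\bar v)$ by counting types. Let $\mu_g$ be the symmetrized empirical law of $g$. The vector $Gg$ is uniform on an orbit of size at least $(d+1)^{-|\Sigma|}e^{dH(\mu_g)}$.

Let $\gamma$ be a possible joint empirical law of $(\bar v,Gg)$, viewed as the law of a pair $(U,W)$. At most $e^{dH_\gamma(W\mid U)}$ points of the orbit produce $\gamma$. Let $\tilde\gamma$ be the average of $\gamma$ and its image under $(u,w)\mapsto(-u,-w)$. Then $\tilde\gamma$ has second marginal $\mu_g$, and it gives the same values as $\gamma$ to $\mathbb E[UW]$ and to $\|U\|_{L^p}\le\tau$.

Concavity of conditional entropy gives $H_\gamma(W\mid U)\le H_{\tilde\gamma}(W\mid U)$. So $\gamma$ occurs with probability at most $(d+1)^{|\Sigma|}e^{-dI_{\tilde\gamma}(U;W)}$. There are at most $(d+1)^{|\Gamma||\Sigma|}$ possible laws $\gamma$. Therefore
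$$\Lambda(\bar v)\le\max_\gamma\big(\mathbb E_{\tilde\gamma}[UW]-I_{\tilde\gamma}(U;W)\big)+O\Big(\frac{\log d}d\Big).$$

The function $\mathbb E[UW]-I(U;W)-\nu^2\|U\|_{L^p}^2/2$ is continuous on the compact set of laws on $\Gamma\times\Sigma$. By (6), it is nonpositive whenever $W$ has the law of $S$. Since $\mu_g$ converges to that law, compactness gives $\Lambda(\bar v)\le\nu^2\tau^2/2+o(1)$, uniformly in $v$. Choosing $\eta$ with $M\eta(1+\tau_1^2)\le\delta\tau_0^2/4$ proves (13). ∎

**Upper bound.** Let $\nu_p(S)L(S)<\infty$. For each $d$, let $\eta\downarrow0$ in Lemma 4. Lemma 6 then gives $\limsup_d A/d^{1/q}\le\nu_p(S)L(S)$. Taking the infimum over $S$ shows that $\limsup_dA/d^{1/q}\le c_p$.

**Lower bound.** The quantity $\liminf_dA/d^{1/q}$ is finite by Theorem 5. Fix a number $a$ strictly larger than it. We show that $c_p\le a$.

By Markov's inequality, along a subsequence of dimensions there are admissible laws for which $k(ad^{1/q})$ stays bounded. Let $X_d\in[-a,a]$ be the variable of Lemma 3 at level $ad^{1/q}$, divided by $d^{1/q}$. Along a further subsequence, $X_d$ converges in law to a symmetric variable $X\in[-a,a]$.

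Consider a channel given by finitely many smooth, positive functions $K_u$ on $\mathbb R$, indexed by real numbers $u$, with $\sum_uK_u=1$. Generate $U$ from $X_d$ through this channel. For $t>0$, Lemma 3 with shift $td^{1/q}U$ gives
$$\sqrt{2I(U;X_d+tU)}\le\sqrt{2I(U;X_d)}+t\|U\|_{L^p}+o(1).$$
Square this inequality and use (1), which is an equality for $Y=X_d$. We obtain
$$\mathbb E\log\frac{K_U(X_d+tU)}{K_U(X_d)}\le t\|U\|_{L^p}\sqrt{2I(U;X_d)}+\frac{t^2}2\|U\|_{L^p}^2+o(1).$$
All terms are continuous under weak convergence of laws on $[-a,a]$. Let $d\to\infty$, divide by $t$, and let $t\downarrow0$. For $U$ generated from $X$, this yields
$$\sum_uu\,\mathbb EK_u'(X)\le\|U\|_{L^p}\sqrt{2I(U;X)}.\tag{14}$$

Next we smooth $X$. Let $W$ be independent of $X$, with density $\rho(w)\propto\exp(-1/(\delta^2-w^2))$ on $(-\delta,\delta)$. Let $f$ be the density of $\tilde X=X+W$, and put
$$S=-(f'/f)(\tilde X)=\mathbb E\big[-(\rho'/\rho)(W)\mid\tilde X\big].$$
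This variable is symmetric, is not almost surely zero, and lies in $L^q$.

A smooth positive channel $K$ applied to $\tilde X$ induces the channel $K*\rho$ on $X$. Integration by parts gives
$$\mathbb E(K_u*\rho)'(X)=\mathbb EK_u'(\tilde X)=\mathbb E[K_u(\tilde X)S].$$
Thus (14) and data processing imply
$$\mathbb E[US]\le\|U\|_{L^p}\sqrt{2I(U;\tilde X)}.$$
Every measurable channel with finitely many outputs is an almost-everywhere limit of smooth positive ones. By dominated convergence, the inequality holds for all such channels. Restricting to channels that depend only on $S$ gives $\nu_p(S)\le1$.

Finally, let $\bar F(x)=\Pr(\tilde X>x)$. Then $f(x)=\mathbb E[S\mathbf 1_{\tilde X>x}]\le J_S(\bar F(x))$. Since $\bar F(\tilde X)$ is uniform on $(0,1)$,
$$2L(S)=\mathbb E\frac1{J_S(\bar F(\tilde X))}\le\mathbb E\frac1{f(\tilde X)}\le2(a+\delta).$$
Hence $c_p\le a+\delta$. Letting $\delta\downarrow0$ gives $c_p\le a$, so $\lim_dA/d^{1/q}=c_p<\infty$.

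**Behavior of $c_p$.** By (10) and (11), $\pi\le c_p\le\|S_0\|_{L^q}$. The right side is finite for $q<3$ and tends to $\pi$ as $q\downarrow2$. Therefore $c_p\to\pi$ as $p\to\infty$.

For fixed $q$, we have $\psi\to\sqrt{\pi q/2}$ as $d\to\infty$. Part 2 of Theorem 5 then gives $c_p\sim\sqrt{\pi q/2}$ as $q\to\infty$. Since $q=2p/(p-2)$, this is the stated asymptotic as $p\downarrow2$. ∎
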